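\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\sW}{\mathsf W}
\newcommand{\kH}{\kappa_{\mathsf H}}
\newcommand{\TV}{D_{\mathsf{TV}}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\ud}{\mathrm d}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\result}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

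\title{The query complexity of simulating underdamped Langevin trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many queries are needed to generate a whole trajectory of the underdamped Langevin diffusion in total variation, starting at equilibrium and running for one relaxation time. For potentials on $\R^d$ with condition number $\kappa\le d$, the answer is $\kappa^{2/3}d^{1/3}$. Hence the path-space rejection sampler of Chen, Chewi, Rakhlin, and Zhang is an optimal simulator. If the Hessian is also Lipschitz in the Frobenius norm, with condition number $\kH\le\kappa$, the answer is $(\kappa^{2/5}+\kH^{3/5})\,d^{1/5}$. In particular, even Gaussian targets require $d^{1/5}$ queries, so no further smoothness can help. The matching algorithm uses a new primitive: a Nos\'e--Hoover flow that samples a matrix product plus Gaussian noise at a cost nearly linear in the Frobenius norm of the known factor, regardless of the number of columns. We also show that a single transition from equilibrium requires $\widetilde\Omega(d^{1/12})$ queries, although an independent equilibrium sample costs only $d^{o(1)}$.
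\end{abstract}

\section{Introduction}

The underdamped Langevin diffusion
\begin{equation}\tag{$\mathsf{ULD}$}\label{eq:ULD}
\ud X_t=P_t\,\ud t,\qquad \ud P_t=-\bigl(\nabla V(X_t)+\gamma P_t\bigr)\,\ud t+\sqrt{2\gamma}\,\ud B_t
\end{equation}
is used for two purposes. In statistics, it is a way to reach the stationary law $\pi(x,p)\propto\exp(-V(x)-\|p\|^2/2)$. In molecular simulation, it is the model itself, and quantities such as correlation functions and passage times depend on its trajectories. The query complexity of the first task has been studied intensively. This paper concerns the second.

Concretely, let $V$ be smooth and strongly convex on $\R^d$. An algorithm receives a draw $Z_0=(X_0,P_0)$ from $\pi$, makes finitely many queries to $V$, and returns a continuous path that starts at $Z_0$. How many queries are needed to make this path close in total variation to a solution of~\eqref{eq:ULD}? We give upper and lower bounds that match up to logarithms. We begin with the work that prompts the question.

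\subsection{Background}

\paragraph{Rejection sampling on path space.}
Chen, Chewi, Rakhlin, and Zhang~\cite{CCRZ} correct Gaussian proposal paths for~\eqref{eq:ULD} by applying first-order rejection sampling (FORS,~\cite{CCDR}) to the Girsanov density. They obtain a high-accuracy sampler with $\widetilde O(\kappa^{2/3}d^{1/3})$ queries. When the Hessian is Lipschitz in the Frobenius norm, their second algorithm has leading term $\kH^{3/5}d^{1/5}$, and it needs only $\widetilde O(\sqrt\kappa)$ queries on Gaussian targets. They ask whether bounds on higher derivatives would lower the exponent again.

These guarantees are stated for the final point. The first algorithm in fact yields the whole path. The second does not, because it spends new Hessian--vector products whenever its proposal is read at a new time.

\paragraph{Sampling vs.\ simulation.}
As samplers, these algorithms have since been overtaken. The exponent $1/5$ is now attainable without higher-order smoothness~\cite{CCLZa}. For $\kappa=2$, constant accuracy, and a known minimizer, $d^{o(1)}$ queries suffice~\cite{OAI}, while $\exp(\Omega(\log^{1/3}d))$ are necessary~\cite{ZSb}. The faster samplers do not follow~\eqref{eq:ULD}. They leave open whether the exponents $1/3$ and $1/5$ belong to the diffusion or only to one way of simulating it.

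\subsection{Contributions}

We show that both exponents belong to the diffusion. In Results 1 and 2, we take $16\le\kappa\le d$, the friction is the one used in~\cite{CCRZ}, and the horizon is one relaxation time $T=1/\gamma$. A query returns a value, a gradient, and a Hessian--vector product. The upper bounds are polylogarithmic in the inverse error, and the lower bounds hold for all adaptive randomized algorithms at error $1/4$.

\result{\textbf{Result 1:} For smooth and strongly convex potentials, the query complexity of simulating a trajectory is $\widetilde\Theta(\kappa^{2/3}d^{1/3})$.}

The upper bound here is due to~\cite{CCRZ}. The lower bound is new, and it persists if each query returns the full Hessian.

\result{\textbf{Result 2:} If the Hessian is also Lipschitz in the Frobenius norm, with $0\le\kH\le\kappa$, the complexity is $\widetilde\Theta\bigl((\kappa^{2/5}+\kH^{3/5})\,d^{1/5}\bigr)$. For Gaussian targets it is $\widetilde\Theta(\kappa^{2/5}d^{1/5})$.}

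Here both bounds are new. Quadratic potentials have no derivatives beyond the second, so for algorithms that produce the trajectory, the question about higher derivatives has a negative answer.

The upper bound requires a new idea. Even for a quadratic potential, about $d^{1/3}$ Fourier modes of the force have a detectable effect on the path, and we can afford to compute only $d^{1/5}$ of them. However, the force is needed only after Brownian noise has been added to it. We show that if $A$ is known, $F$ is a symmetric contraction, and $G$ is a standard Gaussian matrix, then $FA+G$ can be sampled with $\widetilde O(1+\fro A)$ products with $F$ (Theorem~\ref{thm:noisy}). This can be far fewer than the number needed to estimate $FA$.

Finally, polynomial hardness does not depend on asking for many time points.

\result{\textbf{Result 3:} At constant condition number, generating the state $Z_1$ from a given $Z_0\sim\pi$ requires $\widetilde\Omega(d^{1/12})$ queries, even with full Hessians.}

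Thus the subpolynomial bound of~\cite{OAI} cannot extend to the transition kernel of~\eqref{eq:ULD}, even from a stationary start. We do not know whether the exponent $1/12$ is sharp.

\subsection{Related work}

\paragraph{Lower bounds for diffusions.}
The closest earlier bound is that of Cao, Lu, and Wang~\cite{CLW}: with $N$ queries, the strong $L^2$ error for~\eqref{eq:ULD} is $\Omega(\sqrt d\,N^{-3/2})$. There the algorithm must follow a prescribed Brownian path, so the bound does not apply to methods, such as rejection sampling, that choose their own noise. Lower bounds for particular schemes appear in~\cite{CCRZ} for the exponential Euler proposal and in~\cite{CCLZb} for midpoint methods. Blanchet, Jin, and Liu~\cite{BJL} find the optimal cost of exact simulation of elliptic diffusions in terms of the horizon and the number of observations, with the dimension held fixed.

\paragraph{Lower bounds for sampling.}
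The complexity of drawing one Gaussian sample is studied in~\cite{CDLLN,ZSa}. Conditioning a Gaussian instance on adaptive queries is a standard technique; see~\cite{SER}. Zhou and Suzuki~\cite{ZSb} combine it with Gaussian random fields and instance-dependent tests. We follow that general strategy, with a different field and with tests that compare different times.

\paragraph{Gaussians with inaccessible means.}
Sampling a Gaussian without computing its mean is the principle behind the Gaussian clouds of~\cite{CCLZa}, where it is done by rejection. We use a deterministic flow instead. It is a matrix version of the Nos\'e--Hoover thermostat~\cite{Nose,Hoover}. Thermostats have been used to absorb gradient noise~\cite{JL,Ding}, and pseudo-marginal Hamiltonian Monte Carlo~\cite{ADL} also lets the seed of an estimator evolve by an ODE.

\section{Preliminaries}\label{sec:prelim}

We choose units in which the smoothness constant is $1$. Throughout,
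\[
16\le\kappa\le d,\qquad \gamma=\kappa^{-1/2},\qquad T=\kappa^{1/2},\qquad \kH\in[0,\infty],\qquad \rho=(\kH/\kappa)^{3/2}.
\]

\begin{definition}[Potentials]
The class $\cV(\kappa,\infty)$ consists of all $V\in C^2(\R^d)$ with $\kappa^{-1}I\preceq\nabla^2V\preceq I$. For $\kH<\infty$, the class $\cV(\kappa,\kH)$ further requires $V\in C^3$ and $\fro{\nabla^2V(x)-\nabla^2V(y)}\le\rho\,\|x-y\|$ for all $x,y$.
\end{definition}

This is the parameter $\kH$ of~\cite{CCRZ}. Gaussian targets correspond to $\kH=0$.

\paragraph{Oracles.}
A \emph{query} $(x,v)$ returns $(V(x),\nabla V(x),\nabla^2V(x)v)$. Our algorithms never use $V(x)$, so they run on the generalized first-order oracle of~\cite{CCRZ}. A \emph{second-order query} $x$ returns $(V(x),\nabla V(x),\nabla^2V(x))$.

\begin{definition}[Simulator]
A simulator is a randomized algorithm that receives $Z_0\sim\pi$, makes at most $n$ adaptive queries, and outputs a path on $[0,T]$ starting at $Z_0$. It has error $\delta$ on a class if, for every $V$ in the class, the law of its output is within total variation distance $\delta$ of the stationary solution of~\eqref{eq:ULD}. A simulator for a finite set of times is defined in the same way.
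\end{definition}

Only queries are counted. Stopping an algorithm at ten times its expected cost adds at most $1/10$ to its error, so our lower bounds also hold for expected cost at error $1/10$.

\paragraph{Notation.}
The letters $c,C$ denote positive universal constants, and $o(1)$ is uniform in all parameters as $d\to\infty$. A standard Gaussian matrix has i.i.d.\ $\mathsf N(0,1)$ entries. Matrices may have countably many columns, in which case $\fro\cdot$ is the Hilbert--Schmidt norm. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector.

\subsection{Underdamped Langevin dynamics}

Under the stationary law, $P_t\sim\mathsf N(0,I)$ is independent of $X_t$. If $V(x)=\frac12x^\top Hx$, then the coordinates of $X$ in an eigenbasis of $H$ are independent centered Gaussian processes. The coordinate with eigenvalue $\lambda$ has covariance $\int e^{\mathrm i\omega t}f_\lambda(\omega)\,\ud\omega$ at lag $t$, where
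\begin{equation}\label{eq:spectral}
f_\lambda(\omega)=\frac{\gamma/\pi}{(\omega^2-\lambda)^2+\gamma^2\omega^2}.
\end{equation}

\subsection{FORS}\label{ssec:fors}

We recall the construction of~\cite{CCRZ}. Fix a block length $h$, a state $z=(x,p)$, and a symmetric matrix $H$. Let $\bP_z$ be the law of~\eqref{eq:ULD} on $[0,h]$ started at $z$. Let $\bQ_z$ be the corresponding law for
\[
\ud X_t=P_t\,\ud t,\qquad \ud P_t=-\bigl(\nabla V(x)+H(X_t-x)+\gamma P_t\bigr)\,\ud t+\sqrt{2\gamma}\,\ud B_t .
\]
We call this proposal \emph{frozen} if $H=0$ and \emph{linearized} if $H=\nabla^2V(x)$. Set
\[
\mu_t=\frac{\nabla V(X_t)-\nabla V(x)-H(X_t-x)}{\sqrt{2\gamma}},\qquad
W(t)=-h\,\ip{\dot\mu_t,B_h-B_t}-\frac h2\,\|\mu_t\|^2 .
\]
Here $B$ is recovered from the path through the proposal equation. Given the path, one value $W(t)$ costs $O(1)$ queries.

Both drifts are Lipschitz, so the two laws are equivalent. Girsanov's theorem and integration by parts give
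\[
w:=\log\frac{\ud\bP_z}{\ud\bQ_z}=\frac1h\int_0^hW(t)\,\ud t,
\]
and $\bar B_t=B_t+\int_0^t\mu_s\,\ud s$ is a Brownian motion under $\bP_z$.

Let $\widehat W$ be $W$ clipped to $[-1,1]$, and let $\widehat w=h^{-1}\int_0^h\widehat W(t)\,\ud t$. A \emph{trial} takes a path from $\bQ_z$, draws a $\mathsf{Poisson}(2)$ number of uniform times $t_i\in[0,h]$, and accepts with probability $\prod_i\frac12(1+\widehat W(t_i))$. Given the path, it accepts with probability $e^{\widehat w-1}\ge e^{-2}$. The first accepted path therefore has law $\widehat\bP_z\propto e^{\widehat w}\,\bQ_z$.

\section{Sampling noisy matrix products}\label{sec:noisy}

\subsection{Proposal}

Suppose that we hold a standard Gaussian matrix $G_0\in\R^{d\times N}$ and wish to shift its mean to $D$. For $g\sim\mathsf N(0,I_N)$, the sketch $Dgg^\top$ has mean $D$ and costs one product with $D$. Adding it to $G_0$ gives the wrong law, because the sketch fluctuates. We remove this error by letting $g$ respond to the matrix while the sketch is being added:
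\begin{equation}\label{eq:thermostat}
\dot G_t=D\,(g_tg_t^\top-I),\qquad \dot g_t=-D^\top G_t\,g_t .
\end{equation}

\begin{lemma}[Thermostat]\label{lem:thermostat}
The flow~\eqref{eq:thermostat} exists for all times and preserves the standard Gaussian law on $\R^{d\times N}\times\R^N$. Consequently, if $(G_0,g_0)$ has that law, then $G_0+D\int_0^1g_tg_t^\top\,\ud t$ has the law of $D+G_0$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\frac12(\fro G^2+\|g\|^2)$. Along the flow,
\[
\dot{\mathcal E}=\ip{Gg,Dg}-\tr(D^\top G)-\ip{Dg,Gg}=-\tr(D^\top G).
\]
Thus $|\dot{\mathcal E}|\le\fro D\sqrt{2\mathcal E}$, which excludes blow-up. The divergence of the vector field is also $-\tr(D^\top G)$, so $e^{-\mathcal E}$ is an invariant density. Finally, $G_0+D\int_0^1g_tg_t^\top\,\ud t=D+G_1$.
\end{proof}

\subsection{Analysis}

When $\op D\sqrt N$ is small, $g_t$ is very close to a polynomial in $t$ of logarithmic degree. The update then has logarithmic rank, up to a negligible error. Repeating such updates gives the following result.

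\begin{theorem}[Noisy products]\label{thm:noisy}
Let $F\in\R^{d\times d}$ be symmetric with $\op F\le1$. Let $A$ be a known matrix with $d$ rows and $\fro A\le L$, where $L\ge1$. For $\delta\in(0,\frac12]$, there is an algorithm that makes $O(L\log^3(2dL/\delta))$ products $v\mapsto Fv$ and whose output is within total variation distance $\delta$ of $FA+G$, where $G$ is standard Gaussian.
\end{theorem}

See Appendix~\ref{app:noisy} for the proof.

\section{Simulating trajectories}\label{sec:upper}

We divide $[0,T]$ into $J$ blocks of length $h$ and run FORS on each. A complete frozen proposal costs one query. The difficulty is to produce complete linearized proposals, and we do so by sharing queries between blocks.

\subsection{Proposal}\label{ssec:batch}

Fix an orthonormal basis $(e_i)$ of $L^2[0,h]$, and identify $\R^d$-valued functions on $[0,h]$ with $d\times\infty$ matrices of coefficients. For a path starting at $z=(x,p)$, define $\Omega$ by
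\[
\sqrt{2\gamma}\,\ud\Omega_t=\ud P_t+(\nabla V(x)+\gamma P_t)\,\ud t,
\]
and let $\xi$ have columns $\int_0^he_i\,\ud\Omega$. With $a_t=(1-e^{-\gamma t})/\gamma$ and $u_t=a_tp-(\int_0^ta_s\,\ud s)\nabla V(x)$, we have
\begin{equation}\label{eq:free}
X-x=u+\sqrt{2\gamma}\,\xi\cK,\qquad \cK_{ij}=\int_0^h\!\!\int_0^ta_{t-s}\,e_i(s)\,e_j(t)\,\ud s\,\ud t,\qquad\fro\cK\le h^2 .
\end{equation}
Thus the path can be recovered from $(z,\nabla V(x),\xi)$ without further queries.

\begin{lemma}[The proposal as a noisy product]\label{lem:rep}
Let $h\le c$. There are matrices $S_k$, depending only on $\cK$, with $\fro{S_k}\le C2^{-k}h^2$ and the following property. If $\op H\le1$ and $\Xi,G$ are independent standard Gaussian matrices, then under $\bQ_z$ the matrix $\xi$ has the law of
\begin{equation}\label{eq:rep}
\frac1{\sqrt{2\gamma}}\sum_{k\ge1}(-H)^ku\,\cK^{k-1}+\frac1{\sqrt2}\Bigl(\Xi+\sum_{k\ge1}H^k\,\Xi S_k+G\Bigr).
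\end{equation}
\end{lemma}

We truncate both sums at a logarithmic order $q$. Since $u$ has rank at most two, the first sum then costs $O(q)$ queries. The second is handled by Theorem~\ref{thm:noisy}.

The Hessian changes from block to block, so we decompose it over dyadic time scales. Let $J=2^m$, and let $\mathcal I$ be the family of dyadic intervals of $\{0,\dots,J-1\}$. For $I\in\mathcal I$, let $H_I$ be the Hessian at the start of the first block of $I$, and let $I^+$ be the parent of $I$. Put
\[
F_{I,k}=H_I^k-H_{I^+}^k,
\]
omitting the second term when $I$ is the root. Then $\sum_{I\ni j}F_{I,k}=\nabla^2V(X_{jh})^k$.

Draw independent standard Gaussian seeds $\Xi_{j,i}$ for $0\le j<J$ and $1\le i\le q$. Let $A_{I,k}$ be the horizontal concatenation of the matrices $\Xi_{j,i}S_k$ over $j\in I$ and $i\le q$. Set $\eta=(q(m+1))^{-1/2}$. For $j=0,\dots,J-1$, the algorithm does the following.
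\begin{enumerate}
\item For each $I\in\mathcal I$ that begins at $j$, and each $k\le q$, sample $Y_{I,k}=F_{I,k}A_{I,k}+\eta\,G_{I,k}$ using Theorem~\ref{thm:noisy}. Here $G_{I,k}$ denotes fresh standard Gaussian noise.
\item For each $i\le q$, add up the $(j,i)$ parts of $Y_{I,k}$ over all $I\ni j$ and $k\le q$. Use this sum in place of $\sum_kH^k\,\Xi S_k+G$ in~\eqref{eq:rep}, with $\Xi=\Xi_{j,i}$. This gives $q$ proposal paths.
\item Run a trial on each proposal, and append the first accepted one to the trajectory.
\end{enumerate}

\subsection{Analysis}

During time $t$ the particle travels a distance of about $t\sqrt d$, so its Hessian can change by $\rho t\sqrt d$ in the Frobenius norm. At equilibrium, the change in operator norm is much smaller.

\begin{lemma}[Hessian increments]\label{lem:hess}
Let $V\in\cV(\kappa,\kH)$ and $q\ge\log(2d)$. Along the stationary diffusion,
\[
\bigl\|\,\op{\nabla^2V(X_t)-\nabla^2V(X_s)}\bigr\|_q\le C\rho\,|t-s|\sqrt q .
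\]
\end{lemma}

This controls the matrices $F_{I,k}$. It also gives a short proof of the step size conditions of~\cite{CCRZ} in the stationary case.

\begin{proposition}[Path error of FORS]\label{prop:fors}
Let $q\ge\log(2d)$. Suppose that $dq^2h^3\le c\gamma$ for the frozen proposal, or that $\rho^2dq^3h^5\le c\gamma$ for the linearized proposal. Then $\E_{z\sim\pi}\TV(\widehat\bP_z,\bP_z)\le Ce^{-q/4}$.
\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
For $\delta\in(0,\frac12]$, there is a simulator with error $\delta$ on $\cV(\kappa,\kH)$ that makes $N_\star\polylog(d/\delta)$ queries, where
\[
N_\star=\min\bigl\{\kappa^{2/3}d^{1/3},\ (\kappa^{2/5}+\kH^{3/5})\,d^{1/5}\bigr\}.
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:upper}.

\section{Lower bound for Gaussian targets}\label{sec:gauss}

Let $H=\frac12I+E$ with $E$ random, and collect $N$ high-frequency components of the position path as the columns of a matrix $\Phi$. For a true trajectory, $\Phi^\top E\Phi$ has a positive definite mean. This mean dominates the fluctuations as long as $N^5\ll T^4d$. For a simulated trajectory, the same matrix is noise plus a term whose rank is at most proportional to the number of queries. Comparing the two yields the next theorem.

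\begin{theorem}[Gaussian lower bound]\label{thm:gauss}
For all large $d$, every simulator with error $1/4$ on $\cV(\kappa,0)$ makes at least $c\,\kappa^{2/5}d^{1/5}$ queries.
\end{theorem}

Appendix~\ref{app:gauss} contains the proof.

\section{Lower bounds for non-Gaussian targets}\label{sec:field}

We add to a known quadratic a random field with correlation length $h\sqrt d$ and force of size $\sigma\sqrt d$. The particle crosses one correlation length in time $h$ and receives a kick of size $\sigma h\sqrt d$. If the state is recorded at intervals of length $s$, the noise in the direction of this kick has size $\sqrt{\gamma s}$. We show that a simulator must spend a query on most kicks that exceed the noise and whose location can be predicted from the previous record.

Write $\Lambda=\log d$. In the next statement there are $J$ recording intervals, each with $K$ such kicks.

\begin{proposition}[Finitely many times]\label{prop:snap}
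There are universal constants $C_0\ge4$ and $M_0$ such that the following holds for all large $d$. Let $\sigma>0$, $h\ge1/d$, $s\le1$, and integers $J,K\ge1$ satisfy
\begin{enumerate}
\item[(a)] $\sigma\Lambda\le\min\{h,\rho h^2\}$;
\item[(b)] $\sigma^2h^2d=C_0\gamma s$;
\item[(c)] $Kh\Lambda\le s$ and $\gamma\,((K-1)h\Lambda)^3\le h^2$;
\item[(d)] $\max\{(s/h)^4,\ J(s/h)^2\}\le d/\Lambda^2$.
\end{enumerate}
Then every simulator for the times $0,s,\dots,Js$ with error $1/4$ on $\cV(\kappa,\kH)$ makes at least $JK/10-M_0$ second-order queries.
\end{proposition}

We prove this in Appendix~\ref{app:field}. Two choices of the parameters give our remaining results.

\begin{theorem}[Trajectories]\label{thm:field}
Let $\kH\ge\kappa^{2/3}$ and $N'=\min\{\kappa^{2/3}d^{1/3},\kH^{3/5}d^{1/5}\}$. For all large $d$, every simulator with error $1/4$ on $\cV(\kappa,\kH)$ makes at least $cN'/\log^4d$ second-order queries.
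\end{theorem}

\begin{proof}
Take $K=1$, $s=h\Lambda$, $\sigma=\min\{h,\rho h^2\}/\Lambda$, and $J=\lfloor N'/\Lambda^4\rfloor$. Choose $h$ so that $d\min\{h^3,\rho^2h^5\}=C_0\gamma\Lambda^3$. Then (a)--(c) hold, and $d^{-1/2}\le h\le C\Lambda T/N'$. Our assumptions give $Td^{1/10}\le\kappa^{2/5}d^{1/5}\le N'\le d$. For large $d$, it follows that $s\le1$, that $Js\le T$, and that (d) holds.
\end{proof}

If $\kH\le\kappa^{2/3}$, then $N_\star\le2\kappa^{2/5}d^{1/5}$. Otherwise $N_\star\le2N'$. Theorems~\ref{thm:upper}, \ref{thm:gauss}, and~\ref{thm:field} therefore show that the complexity is $\widetilde\Theta(N_\star)$ for every $\kH\in[0,\infty]$. This contains Results 1 and 2.

\begin{theorem}[One transition]\label{thm:one}
For all large $d$, every simulator for the times $0$ and $1$ with error $1/4$ on $\cV(16,\infty)$ makes at least $d^{1/12}/\log^2d$ second-order queries.
\end{theorem}

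\begin{proof}
Take $J=s=1$, $h=(C_0\Lambda^2/(4d))^{1/4}$, $\sigma=h/\Lambda$, and $K=\lfloor h^{-1/3}/\Lambda\rfloor$. Since $\gamma=1/4$ and $C_0\ge4$, conditions (a)--(d) hold. Moreover, $K\ge c\,d^{1/12}\Lambda^{-7/6}$.
\end{proof}

\appendix

\section{Technical tools}

We use Gaussian concentration and Dudley's entropy bound~\cite{Ver}, together with the following standard facts. In them, $G$ and $g$ are standard Gaussian.
\begin{enumerate}
\item[(F1)] For a deterministic $A$, the laws of $G$ and $G+A$ are within total variation distance $\fro A$.
\item[(F2)] If $G$ is $N\times N$ and $g\in\R^N$, then each of $\op G\le2\sqrt N+y$ and $\|g\|\le\sqrt N+y$ fails with probability at most $e^{-y^2/2}$.
\item[(F3)] (Hanson--Wright.) $\Pr(|g^\top Ag-\tr A|\ge y)\le2\exp(-c\min\{y^2/\fro A^2,\ y/\op A\})$.
\item[(F4)] (Matrix Gaussian series~\cite{Tropp}.) If $T_k$ are symmetric $d\times d$ matrices with $\op{\sum_kT_k^2}\le v$, then $\Pr(\op{\sum_kg_kT_k}\ge y)\le2d\,e^{-y^2/(2v)}$.
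\item[(F5)] For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal B$, we have $\mathbb P(\mathcal B)\log(1/\mathbb Q(\mathcal B))\le\KL(\mathbb P\,\|\,\mathbb Q)+\log2$.
\end{enumerate}

An isonormal process on a Hilbert space is a centered Gaussian family with $\E\,\sW(f)\sW(f')=\ip{f,f'}$. The transcript of an algorithm consists of its internal randomness and its observations.

\begin{lemma}[Adaptive conditioning]\label{lem:cond}
Suppose that an algorithm adaptively chooses $f_1,\dots,f_m$ and observes $\sW(f_1),\dots,\sW(f_m)$. There is a vector $\widehat\sW\in\operatorname{span}(f_1,\dots,f_m)$, determined by the transcript, with $\E\|\widehat\sW\|^2\le m$ and the following property. For every $f$ determined by the transcript, $\sW(f)$ is conditionally Gaussian with mean $\ip{\widehat\sW,f}$ and variance at most $\|f\|^2$.
\end{lemma}

\begin{proof}
Orthonormalize the $f_i$ as they are chosen, discarding redundant ones, to obtain $e_1,e_2,\dots$. By induction, given the first $i$ observations, $\sW$ is isonormal on $\{e_1,\dots,e_i\}^\perp$. In particular, $\sW(e_{i+1})$ is conditionally $\mathsf N(0,1)$. Take $\widehat\sW=\sum_i\sW(e_i)\,e_i$.
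\end{proof}

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

\paragraph{Step 1: Grouping singular values.}
Write $A=\sum_is_iu_iv_i^\top$, with at most $d$ terms and $s_1\ge s_2\ge\cdots$. Then $s_i\le L/\sqrt i$. By rotation invariance, it suffices to sample the independent columns $s_iFu_i+Gv_i$, since the part of $FA+G$ orthogonal to the $v_i$ is independent standard noise.

Group the indices into the ranges $[2^j,2^{j+1})$. There are at most $\log_2(2d)$ groups. For each group we must sample $M+G$, where
\[
M\in\R^{d\times N},\qquad N\le d,\qquad \op M\le L/\sqrt N .
\]
A product with $M$ or $M^\top$ costs one product with $F$.

\paragraph{Step 2: An ideal chain.}
Let $\iota=\log(2dL/\delta)$, $y=C_1\sqrt\iota$, $n=\lceil200Ly\rceil$, and $\sigma_i^2=\frac12+\frac i{2n}$. Let $\nu_i$ be the law of $\frac inM+\sigma_iG$. We can sample $\nu_0$ for free, and $\nu_n$ is the target.

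Given $Y\sim\nu_i$, put $D=M/(n\sigma_i)$ and $G_0=Y/\sigma_i-iD$. Then $G_0$ is standard Gaussian. Draw a fresh $g_0\sim\mathsf N(0,I_N)$, run~\eqref{eq:thermostat}, and draw a fresh standard Gaussian $G'$. By Lemma~\ref{lem:thermostat},
\begin{equation}\label{eq:step}
Y+\frac Mn\int_0^1g_tg_t^\top\,\ud t+\frac{G'}{\sqrt{2n}}\ \sim\ \nu_{i+1}.
\end{equation}

\paragraph{Step 3: Implementation.}
In~\eqref{eq:step}, replace $g_t$ by its Taylor polynomial $\widetilde g_t=\sum_{k\le q}c_kt^k$, where $q=\lceil C_2\iota\rceil$. If $\Gamma_k$ are the Taylor coefficients of $G_t$, then
\[
(k+1)\Gamma_{k+1}=D\Bigl(\sum_{j\le k}c_jc_{k-j}^\top-\mathbf 1_{k=0}\,I\Bigr),\qquad
(k+1)c_{k+1}=-D^\top\sum_{j\le k}\Gamma_jc_{k-j}.
\]
Each $\Gamma_j$, including $\Gamma_0=G_0$, is a known matrix plus $D$ times a known matrix. Hence $c_{k+1}=D^\top(v+Dv')$ for known vectors $v,v'$, and it costs two products. The matrix $\int_0^1\widetilde g_t\widetilde g_t^\top\,\ud t$ has rank at most $q+1$. One step therefore costs $O(q)$ products, and all groups together cost $O(nq\log(2d))=O(L\iota^3)$.

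\paragraph{Step 4: Error.}
We have $\op D\le1/(140\,y\sqrt N)$, and $D$ has rank at most $N$. By (F2), with probability at least $1-2e^{-y^2/2}$,
\[
\|g_0\|\le2y\sqrt N,\qquad\op{D^\top G_0}\le3y\sqrt N\,\op D\le\tfrac1{30},\qquad\op D^2\,(1+\|g_0\|^2)\le\tfrac1{30}.
\]
On this event, continue~\eqref{eq:thermostat} along a complex ray with $|t|\le2$. As long as $\|g_t\|\le2\|g_0\|$,
\[
\op{D^\top G_t}\le\tfrac1{30}+2\op D^2\,(4\|g_0\|^2+1)\le\tfrac3{10},
\]
and so $\|g_t\|\le e^{3/5}\|g_0\|<2\|g_0\|$. The solution is therefore holomorphic on $|t|<2$ and satisfies this bound there.

Cauchy's estimate gives $\|g_t-\widetilde g_t\|\le2^{1-q}\|g_0\|$ on $[0,1]$. The replacement changes~\eqref{eq:step} by at most $C2^{-q}\op M\|g_0\|^2/n$ in Frobenius norm. Apply (F1) to $G'$. The implemented step maps $\nu_i$ to a law within total variation distance
\[
2e^{-y^2/2}+C2^{-q}Ly^2\sqrt d
\]
of $\nu_{i+1}$. Markov kernels contract total variation, so these errors add over steps and groups. Their sum is at most $\delta$ when $C_1$ and $C_2$ are large. \qed

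\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:rep}}

Under $\bQ_z$ we have $\ud B_t=\ud\Omega_t+H(X_t-x)\,\ud t/\sqrt{2\gamma}$. By~\eqref{eq:free}, the matrix $\xi+H\xi\cK+Hu/\sqrt{2\gamma}$ is thus standard Gaussian. Solving by a Neumann series shows that $\xi$ is Gaussian and that its mean is the first sum in~\eqref{eq:rep}. In an eigenbasis of $H$ its rows are independent, and the row with eigenvalue $\lambda$ has covariance
\[
\Sigma(\lambda)=(I+\lambda\cK^\top)^{-1}(I+\lambda\cK)^{-1}.
\]
For complex $|\lambda|\le2$ we have $\fro{\Sigma(\lambda)-I}\le Ch^2\le1/4$. The binomial series therefore defines $S(\lambda)=(2\Sigma(\lambda)-I)^{1/2}$, and $S(\lambda)-I$ is holomorphic with Frobenius norm at most $Ch^2$. By Cauchy's estimate, $S(\lambda)=I+\sum_{k\ge1}\lambda^kS_k$ with $\fro{S_k}\le C2^{-k}h^2$.

In the same eigenbasis, the random part of~\eqref{eq:rep} has independent centered rows. Since $S(\lambda)$ is symmetric, their covariances are $\frac12(S(\lambda)^2+I)=\Sigma(\lambda)$. \qed

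\subsection{Proof of Lemma~\ref{lem:hess}}

We have $\frac{\ud}{\ud t}\nabla^2V(X_t)=\sum_kP_{t,k}T_k$, where $T_k=\partial_k\nabla^2V(X_t)$. For a unit vector $v$, symmetry of the third derivative gives
\[
v^\top\Bigl(\sum_kT_k^2\Bigr)v=\sum_k\|T_kv\|^2=\fro{\nabla^3V(X_t)[v]}^2\le\rho^2 .
\]
Condition on $X_t$ and apply (F4). The operator norm of the time derivative has $L^q$ norm at most $C(2d)^{1/q}\rho\sqrt q\le C\rho\sqrt q$. Now integrate in time and use Minkowski's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:fors}}

Norms in this proof are taken with $z\sim\pi$ and the path drawn from $\bP_z$. Let $\epsilon=h^{3/2}\sup_{t\le h}\|\dot\mu_t\|_{2q}$. We have $\sqrt{2\gamma}\,\dot\mu_t=(\nabla^2V(X_t)-H)P_t$ and $\|P_t\|_{4q}\le C\sqrt{dq}$. For the frozen proposal, this gives $\epsilon^2\le Cdqh^3/\gamma$. For the linearized proposal, Lemma~\ref{lem:hess} and H\"older's inequality give $\epsilon^2\le C\rho^2dq^2h^5/\gamma$. In both cases $\epsilon^2\le Cc/q$.

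Since $\mu_0=0$, we have $\|\mu_t\|_{2q}\le\epsilon h^{-1/2}$. Also, $B_h-B_t=\bar B_h-\bar B_t-\int_t^h\mu_s\,\ud s$, and $\bar B_h-\bar B_t$ is independent of $\dot\mu_t$. Hence, for small $c$,
\[
\|W(t)\|_q\le C\sqrt q\,\epsilon+\tfrac32\epsilon^2\le e^{-1},\qquad
\Bigl\|\int_0^h\|\mu_t\|^2\,\ud t\Bigr\|_q\le\epsilon^2\le e^{-1}.
\]
In particular, $\E|w-\widehat w|\le\sup_t\E|W(t)|^q\le e^{-q}$. By Markov's inequality, the event
\[
\mathcal B=\bigl\{|w-\widehat w|>e^{-q/2}\bigr\}\cup\Bigl\{\int_0^h\|\mu_t\|^2\,\ud t\ge1\Bigr\}
\]
satisfies $\E_z\bP_z(\mathcal B)\le2e^{-q/2}$.

We also need its probability under the proposal. Let $\tau$ be the first time at which $\int_0^t\|\mu_s\|^2\,\ud s$ reaches $1$, capped at $h$. Since $\mathcal B$ contains $\{\tau<h\}$, it belongs to $\mathcal F_\tau$. On $\mathcal F_\tau$, the density $\ud\bQ_z/\ud\bP_z$ is the stochastic exponential of a martingale with quadratic variation at most $1$, so its second moment is at most $e$. Thus $\bQ_z(\mathcal B)\le\sqrt{e\,\bP_z(\mathcal B)}$.

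Finally, using $\int e^w\,\ud\bQ_z=1$ and $\widehat w\le1$,
\[
\TV(\widehat\bP_z,\bP_z)\le\int|e^{\widehat w}-e^w|\,\ud\bQ_z\le2e^{-q/2}+\bP_z(\mathcal B)+e\,\bQ_z(\mathcal B).
\]
Average over $z$ and apply Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $q=\lceil C\log(d/\delta)\rceil$. We allow $q$ trials per block and $q$ Poisson times per trial. If either limit is exceeded, we append an arbitrary path. This happens with probability at most $Ce^{-cq}$ per block.

We use the chain rule for total variation. The distance between two chains of blocks is at most the sum of the distances between their kernels, averaged under one of the chains. We average under the true chain, whose state always has law $\pi$.

\paragraph{Frozen proposals.}
Take $J=\lceil Cq\,\kappa^{2/3}d^{1/3}\rceil$ and $h=T/J$. Proposition~\ref{prop:fors} applies, so the error is at most $CJe^{-cq}\le\delta$. The cost is $O(Jq^2)$.

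\paragraph{Linearized proposals: accuracy.}
We may now assume that the second term in $N_\star$ is the smaller one, so that it is at most $d$. Let $J=2^m$ be the least power of two above $Cq(\kappa^{2/5}+\kH^{3/5})d^{1/5}$. Then $h\le c$ and $m=O(q)$. Since $\rho^2T^6=\kH^3$, Proposition~\ref{prop:fors} applies.

First consider the ideal algorithm in which each $Y_{I,k}$ equals $F_{I,k}A_{I,k}+\eta G_{I,k}$ exactly. The sum formed in its second step is
\[
\sum_{k\le q}\nabla^2V(X_{jh})^k\,\Xi_{j,i}S_k+G_{j,i},
\]
where $G_{j,i}$ is $\eta$ times the sum of the $(j,i)$ parts of $q(m+1)$ noise matrices. So $G_{j,i}$ is standard Gaussian. The path before block $j$ depends only on $Z_0$, on earlier trials, and on the variables $\Xi_{j',i},G_{j',i}$ with $j'<j$. Hence, given that path, the $q$ proposals for block $j$ are independent, and each has the law~\eqref{eq:rep} with both sums truncated at $k=q$.

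Under $\pi$ we have $\E\|\nabla V\|^2=\E\Delta V\le d$, so $\E\fro u\le C\sqrt d$. By (F1), applied conditionally on $\Xi$, truncation changes the law of a proposal by at most $C2^{-q}\sqrt{d/\gamma}$ on average. The error of the ideal algorithm is therefore at most
\[
CJ\bigl(e^{-cq}+q2^{-q}\sqrt{d/\gamma}\bigr)\le\delta/4 .
\]

Let $b_I=1$ for the root and $b_I=Cq^{3/2}\rho h|I|$ otherwise. Consider the bounds
\begin{equation}\label{eq:bounds}
\op{F_{I,k}}\le b_I,\qquad\fro{A_{I,k}}\le Cq\,h^2\sqrt{d|I|}\qquad(I\in\mathcal I,\ k\le q).
\end{equation}
We have $\op{H_I^k-H_{I^+}^k}\le k\op{H_I-H_{I^+}}$, and these Hessians are evaluated at most $h|I|$ apart in time. By Lemma~\ref{lem:hess}, each bound of the first kind fails with probability at most $e^{-q}$ along the true diffusion. Since $\E\fro{A_{I,k}}^2\le Cq|I|dh^4$, Gaussian concentration gives the same for the second kind. Under the ideal algorithm, \eqref{eq:bounds} therefore fails with probability at most $\delta/4+4qJe^{-q}\le\delta/2$.

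The real algorithm applies Theorem~\ref{thm:noisy} to $F_{I,k}/b_I$ and $b_IA_{I,k}/\eta$, with accuracy $\delta/(8qJ)$ and with $L$ computed from~\eqref{eq:bounds}. It multiplies the output by $\eta$. If $b_I=0$, it simply outputs noise. There are at most $2qJ$ calls. Couple the two algorithms until a bound in~\eqref{eq:bounds} fails or a call gives different outputs. They then differ with probability at most $3\delta/4$, so the total error is at most $\delta$.

\paragraph{Linearized proposals: cost.}
A product with $F_{I,k}$ costs at most $2q$ queries. Up to powers of $q$, the total cost is thus
\[
J+\sum_{I\in\mathcal I}b_I\,h^2\sqrt{d|I|}.
\]
Again up to powers of $q$, the root contributes $h^2\sqrt{dJ}$, and each other level contributes at most $\rho T\,h^2\sqrt{dJ}$. By the choice of $J$,
\[
(1+\rho T)\,h^2\sqrt{dJ}=J\cdot\frac{(\kappa+\kH^{3/2})\sqrt d}{J^{5/2}}\le J .
\]
The cost is therefore $J\polylog(d/\delta)$. \qed

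\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\paragraph{Step 1: The instance.}
Let $G$ be a standard Gaussian $\lfloor d/2\rfloor\times\lceil d/2\rceil$ matrix, and set
\[
E=\frac1{8\sqrt d}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad V(x)=\tfrac12\,x^\top\bigl(\tfrac12I+E\bigr)x .
\]
Then $\tr E=0$. Call $E$ \emph{good} if $\op E\le1/4$ and $\fro E^2\ge d/200$. This has probability $1-o(1)$, and it implies $V\in\cV(\kappa,0)$.

For good $E$, we can generate $Z_0$ with error $o(1)$ using $O(\log d)$ queries: apply the truncated binomial series of $\sqrt2\,(I+2E)^{-1/2}$ to a Gaussian vector. Put
\[
N=\lfloor c_0\,\kappa^{2/5}d^{1/5}\rfloor,\qquad h=T/N,
\]
where $c_0$ is a small constant chosen below. It suffices to show that an algorithm with no input and $n\le N/16$ queries has error more than $1/2$ for some good $E$. Since $h\le2c_0^{-1}d^{-1/10}$, we have $h^{12}=o(1/d)=o(\gamma^2)$.

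\paragraph{Step 2: The statistic.}
Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $\varphi_j(t)=h^{-1/2}\psi^{(9)}(t/h-j+1)$ for $1\le j\le N$. For a unit vector $y\in\R^N$, let $\widehat\varphi_y(\omega)=\sum_jy_j\int e^{\mathrm i\omega t}\varphi_j(t)\,\ud t$. The first nine antiderivatives of the $\varphi_j$ have disjoint supports, so Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int|\widehat\varphi_y(\omega)|^2\,\omega^{-2k}\,\ud\omega=2\pi\,\|\psi^{(9-k)}\|_{L^2}^2\,h^{2k}\qquad(0\le k\le9).
\end{equation}
The case $k=9$ shows that $\int_{|\omega|\le2}|\widehat\varphi_y|^2(1+\omega^{-6})\,\ud\omega\le Ch^{18}$.

For any path, let $\Phi\in\R^{d\times N}$ have columns $\int_0^T\varphi_j(t)X_t\,\ud t$, and let $M=\Phi^\top E\Phi$. Let $\Delta$ be the Frobenius distance from $M$ to the matrices of rank at most $N/2$. With $\theta=\gamma h^4N\sqrt d$, say that the path \emph{passes} if
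\[
\fro\Phi^2\le C_1\theta\sqrt d\qquad\text{and}\qquad\Delta\ge4C_1\theta .
\]

\paragraph{Step 3: The diffusion passes.}
Fix a good $E$ with eigenvalues $e_i$. For $\lambda\in[\frac14,\frac34]$, formula~\eqref{eq:spectral} gives
\[
f_\lambda(\omega)\le C/\gamma\quad(|\omega|\le2),\qquad
f_\lambda(\omega)\le C\gamma\omega^{-4}\ \text{ and }\ \partial_\lambda f_\lambda(\omega)\ge c\gamma\omega^{-6}\quad(|\omega|\ge2).
\]
In an eigenbasis of $E$, the rows of $\Phi$ are independent centered Gaussian vectors. By~\eqref{eq:planch}, their covariances are at most $C(\gamma h^4+h^{18}/\gamma)I\preceq C\gamma h^4I$. Each entry of $M$ is thus a sum of $d$ independent terms of variance at most $C\gamma^2h^8$. Hence
\begin{equation}\label{eq:fluct}
\E\fro\Phi^2\le C\theta\sqrt d,\qquad\E\fro{M-\E M}^2\le C\theta^2 .
\end{equation}

For $|\omega|\ge2$, the identity $\sum_ie_i=0$ gives
\[
\sum_ie_if_{1/2+e_i}(\omega)=\sum_ie_i\bigl(f_{1/2+e_i}(\omega)-f_{1/2}(\omega)\bigr)\ge c\gamma d\,\omega^{-6}.
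\]
Consequently, for every unit vector $y$,
\[
y^\top(\E M)\,y=\int|\widehat\varphi_y|^2\sum_ie_if_{1/2+e_i}\,\ud\omega\ge c\gamma dh^6-Cdh^{18}/\gamma\ge c'\gamma dh^6 .
\]
The distance from $\E M$ to the matrices of rank at most $N/2$ is therefore at least
\[
c'\gamma dh^6\sqrt{N/2}=\frac{c'}{\sqrt2}\,\theta\,\frac{\kappa\sqrt d}{N^{5/2}}\ge\frac{c'}{\sqrt2}\,c_0^{-5/2}\,\theta .
\]
Choose $C_1$ large and then $c_0$ small. By~\eqref{eq:fluct} and Markov's inequality, the true path passes with probability at least $0.9$.

\paragraph{Step 4: The algorithm fails.}
Now let $G$ be unconditioned. A query is determined by two products with $E$, hence by two products with $G$ and two with $G^\top$. These are linear observations of $G$. By Lemma~\ref{lem:cond}, the conditional mean of $G$ given the transcript has rank at most $4n$. The conditional mean $\widehat E$ of $E$ thus has rank at most $8n\le N/2$.

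The output $\Phi$ is determined by the transcript. For vectors $v,v'$ determined by the transcript, the same lemma bounds the conditional variance of $v^\top Ev'$ by $\|v\|^2\|v'\|^2/d$. Therefore
\[
\E[\Delta^2\mid\text{transcript}]\le\E\bigl[\fro{\Phi^\top(E-\widehat E)\Phi}^2\bigm|\text{transcript}\bigr]\le\fro\Phi^4/d .
\]
By Markov's inequality, the output passes with probability at most $1/16$. So for some good $E$ it passes with probability at most $0.1$, and for this $E$ the error is at least $0.8$. \qed

\section{Proof of Proposition~\ref{prop:snap}}\label{app:field}

In this appendix, the constants $c,c_1,C$ do not depend on $C_0$. Conditions (c) and (d) imply $JK\le d$.

\subsection{The random field}

Fix a smooth $\psi$ supported in $[-\frac12,\frac12]$ with $\int\psi^2=1$. Set
\[
b=\lceil40\Lambda\rceil,\qquad\Psi=\psi^{\otimes b},\qquad\ell=h\sqrt d,\qquad r=\ell\sqrt b\,\|\psi'\|_{L^2}.
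\]
Consider the $L^2$ space of functions of $(A,y)$, where $A\in\R^{b\times d}$ carries the standard Gaussian measure and $y\in\R^b$ carries Lebesgue measure. Let $\sW$ be isonormal on this space, and define
\[
\phi_x(A,y)=\Psi(Ax/r-y),\qquad U(x)=\sigma\ell\,\sW(\phi_x).
\]
The purpose of this representation is locality: $\phi_x$ and its derivatives in $x$ vanish outside the set
\[
\mathcal O_x=\{(A,y):\|Ax/r-y\|_\infty\le\tfrac12\}.
\]

\begin{lemma}\label{lem:field}
The field $U$ has a smooth version with the following properties.
\begin{enumerate}
\item[(1)] $\operatorname{Var}U(x)=\sigma^2\ell^2$ and $\operatorname{Cov}(\nabla U(x))=\sigma^2I$.
\item[(2)] If $\frac12I\preceq R\preceq I$, then $\E\ip{R\nabla U(x),\nabla U(x')}\ge\sigma^2\bigl(\frac d2\,e^{-C\|x-x'\|^2/\ell^2}-1\bigr)$.
\item[(3)] With probability $1-o(1)$, we have $|\nabla^kU(x)[v_1,\dots,v_k]|\le C\sigma\ell^{1-k}\sqrt{d\Lambda}$ for all $0\le k\le3$, all $\|x\|\le2d$, and all unit vectors $v_i$.
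\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in\R^b$ have density proportional to $|\widehat\Psi|^2$, and put $S=\|\zeta\|^2/(b\|\psi'\|_{L^2}^2)$. Then $S$ is an average of $b$ i.i.d.\ variables with mean one and finite moments, so $\E S=1$ and $\E S^k\le C_k$. Write $z=(x-x')/\ell$. Applying Plancherel's theorem in $y$ and then averaging over $A$ gives $\ip{\phi_x,\phi_{x'}}=\E\,e^{-S\|z\|^2/2}$. This kernel is smooth, so $U$ has a smooth version, and
\[
\operatorname{Cov}(\nabla U(x),\nabla U(x'))=\sigma^2\,\E\bigl[Se^{-S\|z\|^2/2}\,(I-Szz^\top)\bigr].
\]
This proves (1). For (2), use $te^{-t/2}\le1$ on the rank-one term. For the other term, Jensen's inequality under the law of $S$ weighted by $S$ gives $\E[Se^{-S\|z\|^2/2}]\ge e^{-\|z\|^2\E S^2/2}$.

For (3), note that the spectral measure of the kernel is the law of $\sqrt S\,g/\ell$ with $g\sim\mathsf N(0,I_d)$. Hence $\nabla^kU(x)[v_1,\dots,v_k]$ has standard deviation at most $C\sigma\ell^{1-k}$ for $k\le4$. For $k\le3$, the canonical metric of this process is therefore at most $C\sigma\ell^{1-k}(\|x-x'\|/\ell+\sum_i\|v_i-v_i'\|)$. The index set has dimension at most $4d$, and $d/\ell\le d^{3/2}$. Dudley's bound and Gaussian concentration give the claim.
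\end{proof}

Call $U$ \emph{good} if (3) holds. Let $\chi:\R^d\to[0,1]$ be a smooth radial cutoff that equals $1$ for $\|x\|\le d$ and $0$ for $\|x\|\ge2d$. We may assume that its $k$th derivative along unit vectors is at most $Cd^{-k}\le C\ell^{-k}$. Define
\[
V=V_0+\chi U,\qquad V_0(x)=\frac12\sum_{i=1}^d\omega_i^2x_i^2,\qquad\omega_i=\frac12+\frac i{6d}.
\]
For good $U$, the product $\chi U$ obeys the bounds in (3) on all of $\R^d$. Using (a) and $\fro\cdot\le\sqrt d\,\op\cdot$, we obtain, for unit $v$ and large $d$,
\begin{equation}\label{eq:good}
\|\nabla(\chi U)\|^2\le C\sigma^2d\Lambda,\qquad
\op{\nabla^2(\chi U)}\le\frac{C\sigma\sqrt\Lambda}h=o(1),\qquad
\fro{\nabla^3(\chi U)[v]}\le\frac{C\sigma\sqrt\Lambda}{h^2}\le\rho .
\end{equation}
Thus $V\in\cV(\kappa,\kH)$.

\subsection{The test}

For $0\le j<J$, let $(\bar x^j_t,\bar p^j_t)$ solve~\eqref{eq:ULD} with potential $V_0$ and without noise, starting from $Z_{js}$. For $0\le k<K$, put
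\[
t_{jk}=js+kh\Lambda,\qquad x_{jk}=\bar x^j_{kh\Lambda},\qquad Y_j=\bar p^j_s-P_{(j+1)s}.
\]
The points $x_{jk}$ and the vectors $Y_j$ are computed from the recorded states alone, without reference to $U$.

Let $\mathcal S$ be the event that $\|Y_j\|\le d$ for all $j$ and that the points $x_{jk}$ are pairwise more than $4r$ apart. With $\theta=c_1\sigma^2hd$, the statistic is
\[
\Theta=\frac{\mathbf 1_{\mathcal S}}{JK}\sum_{j,k}\mathbf 1\bigl\{\ip{Y_j,\nabla U(x_{jk})}>\theta\bigr\}\in[0,1].
\]

\subsection{The diffusion passes}

Under $\mathbb P$, let $U$ be conditioned to be good, and let the path be the stationary diffusion for $V$. Under $\mathbb Q$, let $U$ be unconditioned, and let the path be an independent stationary diffusion for $V_0$. We claim that, for suitable $c_1$ and $C_0$,
\begin{equation}\label{eq:pass}
\E_{\mathbb P}\,\Theta\ge0.99-o(1).
\end{equation}

\paragraph{Step 1: Change of measure.}
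Restrict both measures to $U$ and the path on $[0,t]$. We use the Gaussian log-Sobolev inequality for the initial law and Girsanov's theorem for the dynamics. By~\eqref{eq:good}, (a), and (b), the relative entropy satisfies
\[
\KL(\mathbb P\,\|\,\mathbb Q)\le o(1)+C\sigma^2d\Lambda\,(1+t/\gamma)\le o(1)+\frac{Cdh^2}\Lambda+\frac{CC_0\Lambda st}{h^2}.
\]
By (d), this is $o(d)$ for $t=Js$, and it is $o(dh^2/s^2)$ for $t=s$. Condition (d) also gives $dh^2/s^2\ge\sqrt d$.

\paragraph{Step 2: Geometry of the path.}
Under $\mathbb Q$, the following hold with probability at least $1-e^{-cd}$:
\begin{enumerate}
\item[(i)] $\|Z_t\|\le C\sqrt d$ for all $t\le Js$;
\item[(ii)] $\|X_{t_{jk}}-x_{jk}\|\le C\ell$ for all $j,k$;
\item[(iii)] $\|X_{t_{jk}}-X_{t_{j'k'}}\|\ge c\Lambda\ell$ whenever $(j,k)\ne(j',k')$.
\end{enumerate}
Since $JK\le d$, it suffices to check each time interval, point, and pair separately. For (i), apply Gr\"onwall's inequality and Gaussian concentration on each interval of unit length. For (ii), the difference has independent centered Gaussian coordinates, with variances at most $C\gamma(kh\Lambda)^3\le Ch^2$ by (c).

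For (iii), fix $\omega\in[\frac12,\frac23]$. At least $c\gamma d$ of the $\omega_i$ lie within $\gamma$ of $\omega$, and each of these has $f_{\omega_i^2}(\omega)\ge c/\gamma$ by~\eqref{eq:spectral}. Therefore
\[
\E_{\mathbb Q}\|X_t-X_0\|^2\ge cd\int_{1/2}^{2/3}(1-\cos\omega t)\,\ud\omega\ge cd\min\{1,t^2\}.
\]
The coordinates of $X_t-X_0$ are independent, with variances at most $C\min\{1,t^2\}$. The times $t_{jk}$ are at least $h\Lambda$ apart, and $h\Lambda\le1$. So (iii) follows from (F3).

By Step 1 and (F5), properties (i)--(iii) hold with $\mathbb P$-probability $1-o(1)$. Since $r\le C\ell\sqrt\Lambda$, they imply $\mathcal S$ for large $d$.

\paragraph{Step 3: The signal.}
By stationarity it suffices to treat $j=0$ and a fixed $k$. Let $R_t$ be the momentum-to-momentum block of the noiseless flow. It is diagonal, with entries
\[
e^{-\gamma t/2}\Bigl(\cos\vartheta_it-\frac\gamma{2\vartheta_i}\sin\vartheta_it\Bigr),\qquad\vartheta_i^2=\omega_i^2-\gamma^2/4 .
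\]
These lie in $[\frac12,1]$ for $t\le1$. Put
\[
v=\nabla U(x_{0k}),\qquad u=\int_0^sR_{s-t}\nabla U(X_t)\,\ud t .
\]
Work under $\mathbb Q$, and condition on a path that satisfies (i) and (ii) on $[0,s]$. Then $(u,v)$ is centered Gaussian, with $\operatorname{Cov}(v)=\sigma^2I$ and $\operatorname{Cov}(u)\preceq\sigma^2s^2I$. For $t\in[t_{0k},t_{0k}+h]\subset[0,s]$, we have $\|X_t-x_{0k}\|\le C\ell$. Lemma~\ref{lem:field}(2) and $s/h=o(d)$ then give
\[
\E\ip{u,v}\ge\sigma^2(cdh-s)\ge4\theta
\]
for a small enough $c_1$, which we now fix.

The variable $\ip{u,v}$ is a quadratic form in a standard Gaussian vector. Its matrix has rank at most $d$ and operator norm at most $\sigma^2s$. By (F3), the inequalities
\begin{equation}\label{eq:signal}
\ip{u,v}\ge2\theta,\qquad\|v\|^2\le2\sigma^2d
\end{equation}
fail with conditional probability at most $4e^{-cdh^2/s^2}$. Apply (F5) on $[0,s]$ to the event that (i) and (ii) hold there but~\eqref{eq:signal} fails. By Steps 1 and 2, \eqref{eq:signal} holds with $\mathbb P$-probability $1-o(1)$.

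\paragraph{Step 4: The noise.}
Under $\mathbb P$ and on (i), the cutoff is inactive along the path. Variation of constants gives
\[
Y_0=u-\sqrt{2\gamma}\int_0^sR_{s-t}\,\ud B_t .
\]
The driving Brownian motion is independent of $(U,Z_0)$, which determines $v$. Given $(U,Z_0)$, the inner product of the noise term with $v$ is centered and has variance at most $2\gamma s\|v\|^2$. When $\|v\|^2\le2\sigma^2d$, condition (b) bounds this by $4\theta^2/(c_1^2C_0)$.

Take $C_0=\max\{4,400/c_1^2\}$. By Chebyshev's inequality, $\ip{Y_0,v}>\theta$ with $\mathbb P$-probability at least $0.99-o(1)$. Together with Step 2, this proves~\eqref{eq:pass}.

\subsection{The algorithm fails}

Suppose that a simulator with error $1/4$ makes $n\le JK/10-M_0$ second-order queries.

\paragraph{Step 1: Removing the input.}
Let $\pi_0\propto e^{-V_0}$ and $\varpi=e^{-\chi U}$. Draw $M_0$ independent points from $\pi_0$, query them, and select one with probability proportional to $\varpi$. Let $\bar\varpi$ be the average of their weights. The selected point differs in law from $e^{-V}/\int e^{-V}$ by a total variation distance of at most
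\[
\E\Bigl[\Bigl|\frac{\bar\varpi}{\pi_0(\varpi)}-1\Bigr|\Bigm|U\Bigr]\le M_0^{-1/2}\,\frac{\pi_0(\varpi^2)^{1/2}}{\pi_0(\varpi)}\le M_0^{-1/2}\,\pi_0(\varpi^2)^{1/2}\,\pi_0(\varpi^{-2})^{1/2}.
\]
By (b), $\operatorname{Var}U(x)=C_0\gamma s\le C_0$. The mean of the last expression over $U$ is thus at most $M_0^{-1/2}e^{2C_0}$, which is below $0.01$ for a large constant $M_0$.

Give this point, with a fresh Gaussian momentum, to the simulator. We obtain an algorithm with no input and at most $JK/10$ queries. By~\eqref{eq:pass}, with $U$ unconditioned, its output satisfies
\begin{equation}\label{eq:algpass}
\E\,\Theta\ge0.99-0.25-0.01-o(1)>0.7 .
\end{equation}

\paragraph{Step 2: Locality.}
A query at $x'$ is determined by at most $(d+1)^2$ observations of $\sW$, taken along functions that vanish outside $\mathcal O_{x'}$. Let $\widehat\sW$ be given by Lemma~\ref{lem:cond}. It vanishes outside the union $\mathcal O$ of these sets. There are at most $d$ queries, so $\|\widehat\sW\|\le d^2$ with probability $1-o(1)$.

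Condition on a transcript for which this bound and $\mathcal S$ hold. Each query lies within $2r$ of at most one point $x_{jk}$. So at least nine tenths of these points are farther than $2r$ from every query. Let $x=x_{jk}$ be such a point. Then $\ip{Y_j,\nabla U(x)}=\sW(f)$, where
\[
f(A,y)=\frac{\sigma\ell}r\,\ip{AY_j,\nabla\Psi(Ax/r-y)},\qquad\int f(A,y)^2\,\ud y=\frac{\sigma^2\|AY_j\|^2}b .
\]
The function $f$ vanishes outside $\mathcal O_x$. For a query $x'$, a pair $(A,y)$ can lie in $\mathcal O_x\cap\mathcal O_{x'}$ only if $\|A(x-x')\|_\infty\le r$. Since $\|x-x'\|>2r$, this condition on $A$ has probability at most $2^{-b}$. Cauchy--Schwarz in $A$ and a sum over the queries give
\[
\|f\mathbf 1_{\mathcal O}\|^2\le d\cdot\sqrt3\,\sigma^2\|Y_j\|^2\,2^{-b/2}\le\sigma^2d^{-10}.
\]
Hence the conditional mean of $\sW(f)$ is at most $\sigma d^{-3}$ in absolute value. On the other hand, (b) gives $\theta=c_1\sigma\sqrt{C_0\gamma sd}\ge c_1\sigma d^{-1/4}$. Since $\sW(f)$ is conditionally Gaussian, it exceeds $\theta$ with conditional probability at most $1/2$.

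It follows that $\E\,\Theta\le\frac1{10}+\frac12+o(1)$, which contradicts~\eqref{eq:algpass}. \qed

\end{document}
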